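# On the Price of Hard Constraints in Tractable Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Background knowledge can be imposed on a probabilistic model softly, through a penalty, or as a hard requirement. We study what exactness costs in the size of a sum-product network (SPN). Suppose an SPN over $n$ variables is close, in total variation, to a distribution satisfying a set of logical, probabilistic or causal constraints, each on at most $k$ variables. We show that it can be pruned, without knowledge of the constraints, and then mixed with few point masses so that all of them hold exactly. Their number, overlap and algebraic form are irrelevant. For fixed $k$ and tree-shaped networks, inverse polynomial closeness suffices and the result has polynomial size. For general networks, both exponents grow by a factor $O(\log\log n)$. In contrast, a single conditional independence over many variables can destroy tractability. We construct an SPN of quadratic size within $2^{-n^{\Omega(1)}}$ of satisfying one, such that every SPN satisfying it exactly has size $2^{n^{\Omega(1)}}$ or lies at distance $1-o(1)$. All bounds are unconditional.

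## 1 Introduction

Probabilistic models are often required to respect what is known about their domain. A scheduling model should never put two classes in one room, a census model should reproduce published tables, and a lending model may have to make its decisions independent of a protected attribute, given the rest of the application. Training on data usually achieves such properties only approximately. When the requirement is a physical rule or a regulation, we would like it to hold exactly, in a model that still supports efficient inference.

Papantonis and Belle [19] posed the general problem of whether, and how, a tractable model can be made to handle all the constraints declared for it. They translated conditional, interventional and independence constraints into polynomial equations in the parameters of an SPN, and proposed treating these as either soft or hard constraints. This leaves open whether the equations have any useful solution. Every small network that satisfies them might be a poor model, even when the data distribution satisfies the constraints and small networks approximate it very well. In that case no optimizer or structure learner could succeed.

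In this paper we show that this failure does not occur for constraints of bounded arity, up to an almost polynomial cost. Any sufficiently accurate SPN can be turned into one with exactly the same $k$-wise marginals as its target, and so into one that satisfies every constraint of arity $k$ that the target satisfies. We then show that the failure does occur for a single conditional or interventional constraint of unbounded arity. There, soft and hard constraints are exponentially far apart.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the two main theorems. Section 5 shows how to use the construction, Section 6 treats probabilistic sentential decision diagrams (PSDDs), and Section 7 concludes.

## 2 Related work and Context

The standard way to enforce a logical constraint is to compile it into a circuit, as in PSDDs [17] and semantic probabilistic layers [1]. The circuit must represent all solutions, so its size can be exponential in the treewidth of the constraint, even for monotone clauses of bounded width [4]. The semantic loss [25] penalizes violations instead, and approximate compilation [7] makes such quantities cheaper to estimate. Neither guarantees exact satisfaction.

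For probabilistic constraints, Karanam et al. [16] develop a general penalty method, while Choi et al. [9] build particular fairness independences into the top of a circuit. Ghandi et al. [14] come closest to our setting, since they modify a trained circuit so that linear constraints hold exactly. They merge overlapping constraints into buckets, whose variables must stay together in the circuit, and their cost is exponential in the size of a bucket.

On the negative side, backdoor adjustment is #P-hard for circuits [24], and there are exponential lower bounds for approximation by deterministic circuits [10, 18]. These results concern the evaluation of a query or a syntactic restriction on the model. Our lower bound allows any SPN, and asks only that its distribution satisfy one independence statement.

Our contribution is, to our knowledge, the first size guarantee for enforcing arbitrary overlapping local constraints in an SPN, and the first exponential separation between soft and hard conditional independence. The guarantee has no dependence on treewidth or bucket size. In exchange, it assumes that the model is close to feasible, and we show that some such assumption is necessary.

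The proofs borrow several ideas. The upper bound uses depth reduction [23, 21, 26], bases of maximum volume [5], and shortcuts on a path, with a trade-off like that of Filtser and Le [12]. Its pruning step resembles outlier removal [11], except that the retained set must have a small circuit. Correcting marginals by mixing appears in Alon et al. [3], for uniform target marginals. The lower bound uses rectangles [8], the conflict between row and column checks [22], the protocol of Aho et al. [2], and an argument in the style of the set disjointness bound for product distributions [6].

## 3 Background

### 3.1 SPNs

We consider $n\ge2$ variables, each with between $2$ and $q$ values. An SPN is a rooted acyclic graph whose leaves are indicators of values. The children of a sum node have positive weights and equal scopes, and the children of a product node have disjoint scopes. We write $\mathrm{sc}(u)$ for the scope of $u$. Size counts nodes and edges. At a constant factor in size, we assume that products are binary and weights are normalized. We identify an SPN with its distribution, write $\mathrm{TV}$ for total variation distance, and take $\log$ in base two.

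A *parse tree* from a node $u$ is generated by following both children of each product node and one random child of each sum node. Its leaves spell out an assignment, its *yield*, whose distribution we denote by $P_u$. We use three standard facts.

**Factorization.** Let $C$ be a set of nodes of some parse tree, including the root. Two of them are ancestor and descendant exactly when their scopes meet, so their arrangement is the same in every parse tree containing $C$. For $u\in C$, let $\mathrm{fr}_C(u)$ be the set of highest nodes of $C$ strictly below $u$. The *region* of $u$ is $\mathrm{sc}(u)$ minus the scopes of these nodes. The regions partition the variables. A tree containing $C$ is an independent choice of one fragment for each $u\in C$, so
$$f_C(x)=\Pr[\text{the tree contains } C\text{ and yields }x]$$
is a product of functions, one on each region. We write $f_v$ for $f_{\{\mathrm{root},v\}}$.

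**Balanced nodes.** For any set of at least three variables, every parse tree has a node whose scope contains between one third and two thirds of the set. It is found by descending into the child with the larger share.

**Depth reduction** [23, 21, 26]. An SPN of size $s$ can be converted in polynomial time into an equivalent SPN of size $s^{O(1)}$ and depth $O(\log n)$, with binary products.

### 3.2 Constraints and causality

A constraint is *$k$-local* if its truth depends only on the marginals of sets of at most $k$ variables. Examples are clauses of width $k$, conditional independences among $k$ variables, and equations or inequalities between probabilities involving $k$ variables each. Constraints on $\Pr(Y\mid do(A))$ are also $k$-local when $Y$, $A$ and the observed parents of $A$ number at most $k$, assuming no hidden confounding [20].

Let $V_k$ be the linear span of the functions that depend on at most $k$ variables. Its dimension is at most
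$$d=(nq)^k.$$
Let $\phi(x)$ be the vector of values at $x$ of a basis of $V_k$. Two distributions have the same $k$-wise marginals exactly when they give $\phi$ the same expectation.

The main non-local constraint is the conditional independence $A\perp Y\mid \mathbf X$, for sets of variables $A,Y,\mathbf X$. Without division, it reads
$$\Pr(a,y,x)\Pr(a',y',x)=\Pr(a,y',x)\Pr(a',y,x)\quad\text{for all }a,a',y,y',x.\tag{1}$$
Where the conditionals are defined, this says that $\Pr(Y\mid A=a,\mathbf X)$ does not depend on $a$. If $\mathbf X$ is the parent set of $A$, then $\Pr(\mathbf X,Y\mid do(A=a))=\Pr(\mathbf X)\Pr(Y\mid A=a,\mathbf X)$. Thus (1) expresses both the conditional and the interventional constraint of [19], for categorical $A$ and $Y$.

## 4 Main Results

### 4.1 Local constraints

Let $P$ be an SPN close to a distribution $P^*$ that satisfies our constraints. It is tempting to correct the marginals of $P$ by mixing in a little of another distribution. However, mixing only adds mass. It fails whenever some non-negative $g\in V_k$ has a much larger mean under $P$ than under $P^*$. The indicator of a violated clause is one example, but $g$ may be any inequality valid for the marginal polytope. We will remove the offending mass for all such $g$ at once, while keeping the network small.

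**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $P$ be an SPN of size $s$, and let $1\le k\le n$ and $0<\varepsilon<1$. Choose an integer $1\le h\le\log n$, let $\alpha,\beta$ be the numbers $h$ and $h(\log n)^{1/h}$ in either order, and put*
$$\delta=(\varepsilon/d)^{ck\beta}.$$
*Then there is an SPN $P'$ of size at most $s^{c\alpha}$, with $\mathrm{TV}(P,P')\le\varepsilon/2$, such that for every distribution $P^*$ with $\mathrm{TV}(P,P^*)\le\delta$:*

*(a) Every assignment to $k$ variables that is impossible under $P^*$ is impossible under $P'$.*

*(b) There are $\lambda\ge1-\varepsilon$ and a distribution $R$ on at most $d$ points such that $Q=\lambda P'+(1-\lambda)R$ has exactly the $k$-wise marginals of $P^*$, and $\mathrm{TV}(P,Q)\le\varepsilon$.*

*If $P$ is a tree, we may take $\alpha=\beta=1$, and $P'$ is a tree of size $O(s)$. In all cases a randomized algorithm computes $P'$, without access to $P^*$, in time polynomial in $s^\alpha$ and $1/\delta$.*

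So $Q$ is an SPN, larger than $P'$ by $O(nd)$, that satisfies every $k$-local constraint true of $P^*$. Note that $\delta$ does not depend on $s$. For fixed $k,q,\varepsilon$ and any fixed $\gamma>0$, the theorem gives the following bounds.

| Network | Sufficient closeness $\delta$ | Size of $Q$ |
|---|---|---|
| tree, as learnt in [13] | $n^{-O(1)}$ | $O(s+n^{k+1})$ |
| any | $n^{-O(\log^\gamma n)}$ | $s^{O(1)}$ |
| any | $n^{-O(1)}$ | $s^{O(\log^\gamma n)}$ |
| any | $n^{-O(\log\log n)}$ | $s^{O(\log\log n)}$ |

**Proof.** If $P$ is a tree, merge consecutive sum nodes. Otherwise apply depth reduction, obtaining size $s_1=s^{O(1)}$ and depth $D=O(\log n)$. In both cases every parse tree now has at most $M=O(n\log n)$ nodes. Put
$$L=1+\log(1/\delta),\qquad B=32M^2dL/\varepsilon .$$
For distributions on the same variables, write $\nu\preceq\mu$ if
$$\nu(|g|>d\theta)\le B\big(\mu(|g|>\theta)+\delta\big)\quad\text{for all }g\in V_k,\ \theta\ge0.$$
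Write $\nu\preceq_j\mu$ for a chain of at most $j$ such steps. By induction, $\nu\preceq_j\mu$ implies
$$\nu(|g|>d^j\theta)\le B^j\big(\mu(|g|>\theta)+j\delta\big).\tag{2}$$
Fixing some variables keeps a function in $V_k$. By averaging, $\nu\preceq\mu$ therefore implies $\rho\otimes\nu\preceq\rho\otimes\mu$ for any distribution $\rho$ on other variables.

*Step 1: most pairs of nodes are safe.* Let $\pi(u,v)$ be the probability that the parse tree from $u$ contains $v$. When it is positive, let $P_{u|v}$ be the law of the yield given this event. We will declare some pairs $(u,v)$ *safe*, in such a way that

- every safe pair has $P_{u|v}\preceq P_u$, and
- with probability at least $1-\varepsilon/2$, all ancestor–descendant pairs of a random parse tree are safe.

Say that $y_1,\dots,y_N$ *cover* $x$ if $\phi(x)=\sum_i c_i\phi(y_i)$ with $\sum_i|c_i|\le d$, where $\phi$ is taken over the scope in question. Let $e_N(\nu,\mu)$ be the probability that $x\sim\nu$ is not covered by $N$ independent samples from $\mu$.

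Among any $N+1$ vectors $\phi(y)$, choose a basis of their span of maximum volume. By Cramer's rule, each remaining vector is a combination of this basis with coefficients in $[-1,1]$. Hence at most $d$ of the points are not covered by the others, and symmetry gives $e_N(\mu,\mu)\le d/N$.

Define the score
$$\sigma(u,v)=\sum_N N\,e_N(P_{u|v},P_u),$$
where $N$ ranges over the at most $L$ powers of two in $[1,1/\delta]$. Counting the nodes of a parse tree shows that $\sum_v\pi(u,v)P_{u|v}\le MP_u$ pointwise. Since $e_N$ is linear in its first argument, $\sum_v\pi(u,v)\sigma(u,v)\le MdL$. The expected total score of the ancestor–descendant pairs in a random tree is therefore at most $M^2dL$. By Markov's inequality, with probability at least $1-\varepsilon/2$ each of these pairs has score at most $B/16$.

Next, a score of at most $B/8$ implies $P_{u|v}\preceq P_u$. Fix $g$ and $\theta$, and put $a=P_u(|g|>\theta)+\delta$. We may assume $a\le1/2$, since otherwise $Ba\ge1$. Take a power of two $N$ with $1/(4a)<N\le1/(2a)$. With probability at least $1/2$, all of $N$ samples from $P_u$ have $|g|\le\theta$, and then they cover no point with $|g|>d\theta$. Thus
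$$P_{u|v}(|g|>d\theta)\le2e_N(P_{u|v},P_u)\le 2\sigma(u,v)/N\le Ba.$$

So it suffices to accept all scores up to $B/16$ and reject all scores above $B/8$. For this we estimate each $e_N$ to within $\delta$ by sampling, testing coverage by a linear program. This takes time polynomial in $s$ and $1/\delta$.

*Step 2: pruning.* We select a set $\mathcal K$ of parse trees that includes every tree whose pairs are all safe, and that has the following property for some $H=O(\beta)$.

$(\ast)$ *In each tree of $\mathcal K$, every node is joined to each of its descendants by a descending chain of at most $H$ safe pairs.*

If the network is a tree, delete each node that forms an unsafe pair with one of its ancestors. Then repeatedly delete products that have lost a child and sums that have lost all children. The surviving parse trees satisfy $(\ast)$ with $H=1$.

In a general network a node does not determine its ancestors, so we check only selected pairs of depths. Let $b=\lfloor D^{1/h}\rfloor+1$, so that $b^h>D$. For $0\le j<h$, a pair $i<i'$ of multiples of $b^j$ is a *long link* if $i'-i<b^{j+1}$, and a *short link* if $i'-i=b^j$.

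Any depths $i<i'$ are joined by at most $2h$ long links. To see this, take the largest $j<h$ such that $[i,i']$ contains a multiple of $b^j$. Round $i$ up successively to multiples of $b,b^2,\dots,b^j$, round $i'$ down likewise, and join the two results. Each long link is in turn a chain of fewer than $b$ short links.

Choose one kind of link, and let $\mathcal K$ consist of the trees in which all ancestor–descendant pairs at linked depths are safe. Then $(\ast)$ holds with $H=2h$ for long links and $H=2hb$ for short links.

For a depth $r$, consider the depths $i$ that start a link $(i,i')$ with $i<r\le i'$. There are at most $W=hb$ of them for long links, and at most $W=h$ for short links. Make a copy of each node for every depth $r$ and every list of ancestors at these depths. The list of a child is determined by its parent and the parent's list, so the edges and weights carry over. Delete the copies at which an unsafe link ends, and propagate the deletions as before. The result has size $O(Ds_1^{W+1})=s^{O(\alpha)}$, and its parse trees are those of $\mathcal K$, with their original weights.

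In either case we obtain a network for a measure $\tilde P\le P$ of mass at least $1-\varepsilon/2$. Let $P'$ be its normalization.

*Step 3: interpolation.* Fix $T\in\mathcal K$, with yield $x$. We construct at most $(2M)^k$ random points $y$, each with law $\preceq_{6kH}P$, and fixed signs such that, for every outcome,
$$g(x)=\sum_y\pm\, g(y)\quad\text{for all }g\in V_k.\tag{3}$$

Let $u$ be a node of $T$, and let $F$ be a set of pairwise incomparable nodes of $T$ at or below $u$. We claim that there is a distribution $\rho_{u,F}$, on the variables of $\mathrm{sc}(u)$ outside the scopes of $F$, with
$$\rho_{u,F}\otimes\bigotimes_{v\in F}P_v\ \preceq_j\ P_u,\qquad j=\max\{0,(2|F|-1)H\}.\tag{4}$$
For $F=\emptyset$, take $P_u$. For $F=\{v\}$, follow the chain $u=u_0,\dots,u_r=v$ given by $(\ast)$. By factorization, $P_{u_i|u_{i+1}}=\rho_i\otimes P_{u_{i+1}}$ for some $\rho_i$, and we take the product of the $\rho_i$. For $|F|\ge2$, the lowest common ancestor $w$ of $F$ is a product node. Its children $w_1,w_2$ divide $F$ into non-empty sets $F_1,F_2$. By induction, $\rho_{u,\{w\}}\otimes\rho_{w_1,F_1}\otimes\rho_{w_2,F_2}$ satisfies (4).

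Draw one independent sample from every $\rho_{u,F}$. For a set $C$ of nodes of $T$ containing the root, define the point $y(C)$ by filling the region of each $u\in C$ with the sample indexed by $(u,\mathrm{fr}_C(u))$. These points have three properties.

1. The law of $y(C)$ is $\preceq_{2(|C|-1)H}P$. This follows by applying (4) at the nodes of $C$ from the top down.
2. We have $y(T)=x$, since only the leaves then have non-empty regions.
3. If $u\in C$, adding the children of $u$ in $T$ to $C$ changes $y(C)$ only in the region of $u$. Indeed, $\mathrm{fr}_C(u')$ is unchanged for every other $u'\in C$.

List the internal nodes of $T$ as $v_1,\dots,v_m$, parents before children, where $m<M$. For $I\subseteq J\subseteq\{r+1,\dots,m\}$, let $C_{r,J,I}$ consist of the root, the nodes $v_j$ with $j\in J$, and the children in $T$ of all $v_i$ with $i\le r$ or $i\in I$. Define
$$\Psi(r,J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,g\big(y(C_{r,J,I})\big).$$
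By property 2, $\Psi(m,\emptyset)=g(x)$. Since $v_r$ is the root or a child of an earlier node, $\Psi(r,J)-\Psi(r-1,J)=\Psi(r-1,J\cup\{r\})$. Summing gives
$$\Psi(r,J)=\Psi(0,J)+\sum_{i=1}^r\Psi(i-1,J\cup\{i\}).\tag{5}$$

Moreover, $\Psi(r,J)=0$ when $|J|=k+1$. By linearity, it is enough to check this when $g$ depends on $k$ variables. The nodes $v_j$, $j\in J$, have disjoint regions with respect to $C_{r,J,\emptyset}$, so one of these regions contains no variable of $g$. Regions only shrink when nodes are added. By property 3, the terms with and without that index $j$ in $I$ cancel in pairs.

Applying (5) repeatedly to $\Psi(m,\emptyset)$ now gives $g(x)=\sum_{|J|\le k}\Psi(0,J)$. This sum has at most $(2m+1)^k\le(2M)^k$ terms of the form $\pm g(y(C))$, each with $|C|\le3k+1$. With property 1, this proves (3).

*Step 4: exact marginals.* Put $\kappa=6kH$ and $\Lambda=(2M)^kB^\kappa$. With implied constants independent of $c\ge2$, we have $B\le c(d/\varepsilon)^{O(1)}$, and hence $\Lambda\le(d/\varepsilon)^{O(k\beta\log c)}$. So for a large enough $c$,
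$$16\Lambda^2\delta\le\varepsilon.$$

Let $\mathrm{TV}(P,P^*)\le\delta$, and write $\mathbb E^*$ for expectation under $P^*$. Given $g\in V_k$, put $\theta=4\Lambda\,\mathbb E^*|g|$. Markov's inequality gives $P(|g|>\theta)\le1/(4\Lambda)+\delta$, and this also holds if $\theta=0$. By (2), the probability that some point in (3) has $|g(y)|>d^\kappa\theta$ is at most $1/4+(\kappa+1)\Lambda\delta<1$. Choose an outcome in which there is no such point. Since $d\le B$, equation (3) gives
$$|g(x)|\le4\Lambda^2\,\mathbb E^*|g|\quad\text{for all }g\in V_k\text{ and all }x\text{ with }P'(x)>0.\tag{6}$$
Taking $g$ to be an indicator proves (a).

Since $\tilde P\le P$, the total excess of $\tilde P$ over $P^*$ is at most $\delta$. Bounding $|g|$ on this excess by (6), we get
$$\sum_x\tilde P(x)g(x)\le(1+4\Lambda^2\delta)\,\mathbb E^*|g|\le(1+\varepsilon/4)\,\mathbb E^*|g|.\tag{7}$$
So whenever $g\in V_k$ is non-negative,
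$$\mathbb E^*g-(1-\varepsilon/2)\sum_x\tilde P(x)g(x)\ge0.\tag{8}$$
By Farkas' lemma, the vector $\mathbb E^*\phi-(1-\varepsilon/2)\sum_x\tilde P(x)\phi(x)$ is a non-negative combination of vectors $\phi(y)$. By Carathéodory's theorem, $d$ of them suffice. Let $\tilde R$ be the corresponding measure, and put $Q=(1-\varepsilon/2)\tilde P+\tilde R$.

Then $Q$ and $P^*$ agree on $V_k$, and in particular $Q$ has mass one. Both $P$ and $Q$ are pointwise at least $(1-\varepsilon/2)\tilde P$, whose mass $\lambda$ is at least $1-\varepsilon$. This proves (b). ∎

Because $\delta$ does not depend on $s$, we may first choose $\delta$ and then an approximation of that accuracy. Taking $h=\lceil\log\log n\rceil$ gives the following closure property.

**Corollary 2.** *Fix $k$ and $q$. Suppose a family of distributions can be approximated within every $\delta>0$ by SPNs of size $(n/\delta)^{O(1)}$. Then it can be approximated within every $\varepsilon>0$ by SPNs of size $(n/\varepsilon)^{O((\log\log n)^2)}$ that have exactly its $k$-wise marginals. If the given approximations are trees, size $(n/\varepsilon)^{O(1)}$ suffices.*

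The closeness assumption cannot be dropped. It must be inverse polynomial, with an exponent that grows with $k$, even for a fully factorized model.

**Proposition 3.** *Let $k$ be even, $n\ge2k$ and $q=n^4$. The uniform distribution $P$ is within $n^{-k}$ of satisfying a certain set of $k$-local logical constraints, but every SPN $Q$ of size $S$ satisfying them has $\mathrm{TV}(P,Q)\ge1-S\cdot4^{-\lfloor2n/(3k)\rfloor}$.*

**Proof.** Require $x_I\ne x_J$ for all disjoint tuples $I,J$ of $k/2$ distinct variables. Under $P$, this fails with probability at most $n^kq^{-k/2}=n^{-k}$.

The support of $Q$ is covered by the supports of the functions $f_v$ with $v$ balanced. Each of these is a product set. Choose $\lfloor2n/(3k)\rfloor$ disjoint tuples on each of its two sides and pair them up. In each pair the two projections must be disjoint, so their densities have product at most $1/4$. Hence each product set has uniform measure at most $4^{-\lfloor2n/(3k)\rfloor}$. ∎

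### 4.2 Conditional and interventional constraints

We now turn to constraint (1), with no bound on the number of variables. It forbids no assignment, and a fully factorized model satisfies it. One might therefore expect that a network violating it by an exponentially small amount could be repaired cheaply. This is false.

**Theorem 4.** *For infinitely many $n$ there is an SPN $P$ of size $O(n^2)$, over $n$ binary variables divided into sets $A,Y,\mathbf X$, such that:*

*(a) $P$ is within $2^{-\Omega(n^{1/10})}$ of a strictly positive distribution satisfying $A\perp Y\mid\mathbf X$.*

*(b) Every SPN $Q$ of size at most $2^{c'n^{1/10}}$ that satisfies $A\perp Y\mid\mathbf X$ has $\mathrm{TV}(P,Q)\ge1-O(n^{-1/10})$. Here $c'>0$ is an absolute constant.*

In our construction, $A$ and $Y$ both report a class hidden in $\mathbf X$. If two classes are possible at the same $x$, then (1) forces a cross term in which $A$ reports one and $Y$ the other. We make these cross terms too expensive to represent. An exact model must therefore separate the classes, and we show that it cannot.

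**Proof.** Let $t$ be large, $N=t^3$ and $m=t^6$, and let $p$ be a prime in $[t^3,2t^3]$. The variables $\mathbf X$ consist of

- *blocks* $Z_{g,I}$, for $g\in[t]$ and $I\in[N]$, each with data bits $z_{g,I,1},\dots,z_{g,I,m}$ and one check bit;
- a *grid* of bits indexed by $\mathbb F_p^2$.

An assignment $x$ is *valid* if every block has even parity. Let $U$ be uniform on the valid assignments. For $\ell\in[m]$, define
$$s_\ell(x)=\Big(\bigoplus_{I}z_{g,I,\ell}\Big)_{g\in[t]}\in\{0,1\}^t.$$
Under $U$, these strings are independent and uniform. Fix distinct codewords $c_b\in\{0,1\}^t$ for $b\in\mathbb F_p$, and put
$$D_b=\frac1m\sum_{\ell}U(\,\cdot\mid s_\ell=c_b),\qquad\text{so that } D_b\le2^tU.$$
Let $\lambda_b(x)$ consist of $b$ in binary, followed by the parities of the $p$ grid lines of slope $b$. The distribution $P$ chooses $b$ uniformly, draws $x\sim D_b$, and sets $A=Y=\lambda_b(x)$. There are $n=\Theta(t^{10})$ variables.

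For fixed $b$ and $\ell$, the distribution is uniform on the solutions of a system of parity equations. These can be checked in one pass with constant memory: for each $g$ read its blocks in turn, and then read each line followed by its parity bits in $A$ and $Y$. This gives an SPN of size $O(n)$, so $P$ has size $O(pmn)=O(n^2)$.

Except with probability $pm2^{-t}$, the only codeword among $s_1,\dots,s_m$ is $c_b$. So $P$ is within this distance of a distribution in which $A$ and $Y$ are functions of $\mathbf X$. Mix the law of $\mathbf X$ with the uniform distribution at weight $2^{-t}$, and then independently replace each of $A$ and $Y$ by a uniform string with probability $2^{-t}$. This proves (a).

For (b), let $Q$ satisfy (1) and have at most $2^t$ nodes. From now on, parse trees and the functions $f_C$ refer to $Q$. We show that $1-\mathrm{TV}(P,Q)=O(1/t)$.

We use the following estimate twice. Suppose that, under a distribution $\mu$, a function of $\mathrm{sc}(v)$ always equals a function of the remaining variables, and that each common value has probability at most $\eta$. Then
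$$\sum\sqrt{f_v\,\mu}\le\sqrt\eta,\tag{9}$$
where the sum is over all assignments. Indeed, write $f_v=f'\otimes f''$, and let $f'_e,f''_e$ be the masses that the two factors give to the value $e$. Two applications of Cauchy–Schwarz bound the sum by $\sum_e\sqrt{f'_ef''_e\eta}\le\sqrt\eta$.

Say that $v$ *splits* a set of variables if $\mathrm{sc}(v)$ contains some but not all of them. If $v$ splits a set that always has even parity, the two sides agree on their partial parities.

*Step 1: exactness separates the classes.* Put $\tau=2^{-3t^2}$ and
$$G_b=\{x\text{ valid}: Q(\lambda_b(x),\lambda_b(x),x)\ge\tau U(x)\}.$$
Fix $b\ne b'$, and let $\mu$ be the law of $(\lambda_b(x),\lambda_{b'}(x),x)$ for $x\sim U$. Regard the lines of these two slopes as the rows and columns of the grid.

A node $v$ that is balanced for the grid splits more than $p/2$ rows or more than $p/2$ columns. This is clear if it splits all rows or all columns. Otherwise, since rows and columns cross, all unsplit rows and columns lie on one side. The other side has at least $p^2/3$ cells, each lying in a split row and a split column, which proves the claim.

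Under $\mu$, each line together with its bit in $A$ or $Y$ has even parity, and the partial parities of split parallel lines are independent and uniform. So (9) applies with $\eta=2^{-p/2}$. Since $Q$ is at most the sum of $f_v$ over balanced $v$, we get $\sum\sqrt{Q\mu}\le2^{t-p/4}$. Consequently,
$$U\{x:Q(\lambda_b(x),\lambda_{b'}(x),x)\ge\tau U(x)\}\le\tau^{-1/2}2^{t-p/4}.$$
If $x\in G_b\cap G_{b'}$, then by (1) one of the two cross terms at $x$ is at least $\tau U(x)$. Hence, for large $t$,
$$U\{x: x\text{ lies in two of the sets }G_b\}\le p^2\tau^{-1/2}2^{t-p/4}\le2^{-t^3/5}.\tag{10}$$

*Step 2: a partition common to most parse trees.* Give a parse tree with yield $y$ a *weight* equal to its probability times $\min\{1,P(y)/Q(y)\}$. The total weight is $1-\mathrm{TV}(P,Q)$.

Call a tree *wide* if one of its nodes $v$ splits at least $5t$ blocks. The partial parities of these blocks are independent and uniform under $U$. Under $P$, they therefore take each joint value with probability at most $2^{-4t}$. By (9), the trees containing $v$ have weight at most $\sum\min\{f_v,P\}\le2^{-2t}$. So all wide trees together have weight at most $2^{-t}$.

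In any other tree, let $\mathrm{top}(Z)$ be the lowest node whose scope contains the block $Z$. This is a product node. Say that $Z'$ *interferes with* $Z$ if $\mathrm{top}(Z')$ is at or below $\mathrm{top}(Z)$ and its scope meets $Z$. In that case, one of the two children of $\mathrm{top}(Z')$ splits $Z$. So each block interferes with at most $10t$ blocks, and there are at most $10t^2N$ interfering pairs.

Choose distinct $I,J\in[N]$ at random. Give Alice the $t$ blocks $Z_{g,I}$ and Bob the $t$ blocks $Z_{g,J}$. For a fixed tree that is not wide, a block of one player interferes with a block of the other with probability at most $20t^2/(N-1)$. We can therefore fix $I,J$ so that the trees where this happens have weight $O(1/t)$.

For each remaining tree, let $C$ consist of the root and the tops of the players' $2t$ blocks. A variable of one of these blocks $Z$ lies in the region of some $\mathrm{top}(Z')$, and then $Z'$ interferes with $Z$. Thus no region contains variables of both players. There are at most $2^{2t^2}$ sets $C$ arising in this way. Define
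$$E_b=\{x\text{ valid}: f_C(\lambda_b(x),\lambda_b(x),x)\ge\tau U(x)\text{ for one of these }C\}\subseteq G_b.$$
A tree of positive weight has a yield of the form $(\lambda_b(x),\lambda_b(x),x)$. Among the remaining trees, those with $x\notin E_b$ have total probability at most $p2^{2t^2}\tau$. The weight of the others is at most the $P$-probability of their yields. Hence
$$1-\mathrm{TV}(P,Q)\le O(1/t)+\frac1p\sum_bD_b(E_b).\tag{11}$$

*Step 3: a short protocol identifies the class.* Let $\xi$ be the part of $x$ outside the players' blocks. It has the same law under $U$ and under each $D_b$. Fix $\xi$, and write the players' data as $\alpha,\beta\in(\{0,1\}^t)^m$. Under $U$ they are independent and uniform. Under $D_b$ they are conditioned, for a random $\ell$, on $\alpha_\ell\oplus\beta_\ell$ taking a value determined by $b,\ell,\xi$.

Now $\lambda_b(x)$ is fixed, and each $f_C$ is a function of $\alpha$ times a function of $\beta$. The rows of the set $\{f_C\ge\tau U\}$ are therefore nested. Sort the rows by their measure into $2^{3t^2}$ equal intervals, and replace each row by the smallest one in its interval. This gives at most $2^{3t^2}$ rectangles inside the set, which cover it up to uniform measure $2^{-3t^2}$. Over all $b$ and $C$, we obtain at most $K=2^{6t^2}$ rectangles, each labelled by its class $b$.

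Let $\eta(\xi)$ be the conditional probability of the event in (10). Two rectangles with different labels meet in measure at most $\eta(\xi)$. So their common rows or their common columns have measure at most $\sqrt{\eta(\xi)}$. Delete those rows or columns from all rectangles. Rectangles with different labels are now disjoint. Averaging over $\xi$, and using (10) and $D_b\le2^tU$, the part of $E_b$ not covered by rectangles labelled $b$ has $D_b$-probability at most
$$2^t\big(2^{-t^2}+K^2\,2^{-t^3/10}\big)\le2^{-t}.\tag{12}$$

The players run the following version of the protocol of [2]. Initially all rectangles are live. Alice looks for a live rectangle whose rows include her input and are disjoint from the rows of at least a quarter of the live rectangles. If there is one, she names it and those rectangles are discarded. Otherwise Bob tries the same with columns. They repeat until neither can move, and then output the most frequent live label.

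A rectangle containing the input is never discarded. When the protocol stops, such a rectangle meets more than half of the live rectangles, so its label is the output. The protocol uses $O(\log^2K)=O(t^4)$ bits. By (12),
$$D_b(E_b)\le D_b(\text{output}=b)+2^{-t}.\tag{13}$$

*Step 4: no short protocol identifies the class.* Keep $\xi$ fixed, and let $U$ and $D_b$ denote the conditional laws. The transcripts partition the inputs into $2^{O(t^4)}$ rectangles. For a non-empty one, $R=R_1\times R_2$, let $a_\ell$ and $a'_\ell$ be the densities of $\alpha_\ell$ given $R_1$ and of $\beta_\ell$ given $R_2$, relative to the uniform distribution. Let $\Delta_\ell$ and $\Delta'_\ell$ be their distances from uniform. For suitable shifts $e_\ell$ and uniform $z\in\{0,1\}^t$,
$$\frac{D_b(R)}{U(R)}=\frac1m\sum_\ell\mathbb E_z\big[a_\ell(z)a'_\ell(z\oplus e_\ell)\big]\ge1-\frac1m\sum_\ell(\Delta_\ell+\Delta'_\ell)\ge1-\sqrt{\frac{\ln(1/U(R))}{m}}.$$
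The first inequality uses $aa'\ge\min\{a,1\}+\min\{a',1\}-1$. For the second, Pinsker's inequality and subadditivity of entropy give $2\sum_\ell\Delta_\ell^2\le\ln(1/U(R_1))$, and likewise for $R_2$. We then apply Cauchy–Schwarz.

Summing over $R$ and using Jensen's inequality, the laws of the transcript under $U$ and $D_b$ are within $\sqrt{O(t^4)/m}=O(1/t)$. Therefore, for every $\xi$,
$$\frac1p\sum_bD_b(\text{output}=b)\le\frac1p\sum_bU(\text{output}=b)+O(1/t)=\frac1p+O(1/t).$$
Averaging over $\xi$ and combining with (11) and (13) gives
$$1-\mathrm{TV}(P,Q)\le1/p+O(1/t),\tag{14}$$
which proves (b). ∎

## 5 Applying the framework

Theorem 1 suggests training a network with soft constraints, pruning it, and then fitting a small correction. For a simple illustration, suppose we require $X_3=X_1\oplus X_2$ and $X_1\perp X_2$, and training leaves a tiny weight on the point $111$. No mixture containing this model satisfies the first constraint, so that point has to be pruned. Say the pruned model gives $1/4+\eta$ to each of $000$ and $110$, and $1/4-\eta$ to each of $011$ and $101$. Adding mass $2\eta$ to each of the last two points and normalizing satisfies both constraints.

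For logical constraints, pruning alone is enough. If $P$ violates a $k$-CNF with probability at most $\delta$, apply Theorem 1(a) with $P^*$ equal to $P$ conditioned on the formula. Then $P'$ satisfies the formula with probability one. A sufficiently small semantic loss can thus be rounded to zero by an algorithm that never reads the formula.

For probabilistic constraints, Theorem 1(b) supplies an architecture in which equations such as those of [19] are guaranteed to have a good solution: a mixture of the fixed network $P'$ and $d$ free product distributions. Finding that solution is NP-hard in general. For example, let a switch variable be on with probability $\delta$ and imply every clause of a satisfiable 3-CNF. A model with the switch always off is $\delta$-close to feasible, but any exact model reveals a satisfying assignment.

The target in this example depends on a rare event. When it does not, the correction can be placed on samples from the model itself. Say that $P^*$ *has no outliers* if $|g(x)|\le(d/\varepsilon)^2\,\mathbb E^*|g|$ for all $g\in V_k$ and all $x$ in its support.

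**Proposition 5.** *In Theorem 1, suppose that $P^*$ has no outliers. With probability at least $2/3$, the support of $R$ can be chosen among $(d/\varepsilon)^{O(1)}$ independent samples from $P$. Consequently, given linear $k$-local constraints true of $P^*$, a linear program finds an SPN that satisfies them exactly and is within $2\varepsilon$ of $P$.*

**Proof.** Put $\zeta=\varepsilon^3/(8d^2)$. The sets $\{g<0\}$, for $g\in V_k$, have VC dimension at most $d$. By the net theorem of [15], with probability at least $5/6$, a set of $N=O((d/\zeta)\log(1/\zeta))$ samples from $P^*$ meets every such set of probability above $\zeta$. Sampling from $P$ instead adds at most $N\delta$ to the failure probability, and this is at most $1/6$ when $c$ is large.

On this event, if $g$ is non-negative on the samples, then $P^*(g<0)\le\zeta$. As there are no outliers,
$$\mathbb E^*g\ge\big(1-2\zeta(d/\varepsilon)^2\big)\mathbb E^*|g|=(1-\varepsilon/4)\,\mathbb E^*|g|.$$
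Together with (7), this gives (8). The rest of Step 4 of Theorem 1 now applies to the cone generated by the samples. The linear program chooses the weights of the samples and a weight $\lambda\ge1-\varepsilon$ for $P'$. Every solution is within $\varepsilon$ of $P'$, and so within $2\varepsilon$ of $P$. ∎

## 6 An extension to PSDDs

PSDDs [17] are structured, deterministic circuits designed to carry logical knowledge, and they can be written as SPNs. It was proposed in [19] to train them under probabilistic constraints as well, so as to combine the two kinds of knowledge. For local constraints Theorem 1 applies, although its output need not be a PSDD. With a large conditioning set the combination can fail, even when $A$ and $Y$ are single bits and the logical constraint mentions only these two.

**Theorem 6.** *For infinitely many $n$ there is a PSDD $P$ of polynomial size over $n$ binary variables, including two bits $A,Y$ and a set $\mathbf X$, with the following properties. It is within $2^{-\Omega(n^{1/10})}$ of a distribution satisfying both $A\leftrightarrow Y$ and $A\perp Y\mid\mathbf X$. Every SPN of size at most $2^{c'n^{1/10}}$ satisfying both is at distance at least $1/2-O(n^{-1/10})$ from $P$.*

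**Proof.** Use the construction of Theorem 4 without the grid, with $b\in\{0,1\}$ and $A=Y=b$. Record $\ell$ in additional variables outside $\mathbf X$. The distribution is uniform on the models of an ordered binary decision diagram of polynomial size, which reads $b$ and $\ell$ first. It is therefore a PSDD for a right-linear vtree. Conditioning on $c_b$ being the only codeword among the $s_\ell$ gives the nearby feasible distribution.

Given $Q$ satisfying both constraints, sum out the additional variables. This increases neither its size nor its distance from $P$. The constraints give $Q(0,0,x)Q(1,1,x)=Q(0,1,x)Q(1,0,x)=0$. Hence $G_0\cap G_1=\emptyset$, which replaces Step 1 in the proof of Theorem 4. Steps 2 to 4 apply unchanged with two classes, and (14) becomes $1-\mathrm{TV}(P,Q)\le1/2+O(1/t)$. ∎

The constant $1/2$ is optimal for this example, since conditioning $P$ on $A=Y=0$ satisfies both constraints. No small exact model does appreciably better than discarding one of the two classes.

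## 7 Discussion and Conclusions

We have studied whether a tractable model that nearly satisfies its constraints can be made to satisfy them exactly. For constraints of bounded arity it can, by one construction that covers logical, probabilistic and causal knowledge together. For conditional and interventional constraints of unbounded arity it cannot in general, whatever SPN architecture or training method is used. An exact fairness requirement of this kind may exclude every accurate SPN of reasonable size, even though the data distribution meets it and an exponentially small tolerance would admit a small model.

The results have limitations. Theorem 1 assumes closeness in total variation to a feasible distribution. For logical constraints this is the same as a small probability of violation, but for probabilistic constraints it is stronger than a small residual in the equations. Our exponents are also large, and we make no claim about practical running times.

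Two questions remain open. The first is whether inverse polynomial closeness and polynomial size can be achieved together for general SPNs, as they can for trees. The second is whether Theorem 4 holds when $A$ and $Y$ are single bits, without the logical constraint used in Theorem 6.
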